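# Tight Regret Bounds for Budget Pacing from Separate Value and Price Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget management system uses historical data to predict a campaign's spend and then paces its bids accordingly. Kumar, Morgenstern and Schrijvers do this from separate samples of values and of prices. If the two distributions move by $\zeta$ and $\theta$ per round, their guarantee over $T$ second-price auctions gives up a fraction of order $T(\zeta+\theta)$ of the optimum, however many samples there are.

This paper determines what separate samples allow. We assume independent values and prices, price densities, known drift bounds, and a budget $\rho T$ for a small constant $\rho$. There are four results. 1) Given $n$ time-stamped values and $n$ time-stamped prices from independent, uniformly random rounds, we find the minimax regret up to constant factors. If $T\max\{\zeta,\theta\}\ge1$, it is sublinear exactly when $n\gg 1+\sqrt{T\min\{\zeta,\theta\}}$. 2) Given only the exact episode averages of the two distributions, for at least two episodes of length $\tau\ge2$, it is $\Theta(T\min\{1,\zeta\tau\}\min\{1,\theta\tau\}+\sqrt T)$. 3) For a fixed number $k$ of separately logged, independent bidders with a common drift bound, we again find the minimax regret. It passes through $k$ polynomial phases. 4) For smooth, strongly convex duals, the per-round rates in 1) and 3) are squared, up to a logarithm, provided the total drift is at least the estimation error.

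## 1 Introduction

An advertiser with a budget needs two forecasts: what impressions will be worth and what they will cost. These can come from different sources, such as the advertiser's conversion model and the platform's record of competing bids. If each source keeps a small sample of the traffic, the two samples rarely describe the same auction.

Kumar, Morgenstern and Schrijvers [12] give an end-to-end guarantee for a system that needs only such data. Values and prices are independent in their model, so the two distributions can be estimated separately and multiplied. For slow-moving distributions they divide the campaign into $E$ episodes and draw $n_0$ values and $n_0$ prices from the averaged distributions of each. With a budget proportional to $T$, they lose $\tilde O(\sqrt{ET})$ plus a fraction
$$\tilde O\big(E\,n_0^{-1/3}+T(\zeta+\theta)\big)$$
of the optimum. As they observe, the second term does not shrink with more data.

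Later work removes the dependence on drift by using samples of whole auctions [2, 8]. That is possible if both distributions can be queried at the same round, which the oracles of [12] would permit. It does not cover a learner who is handed two sparse logs. This leaves the question: *how much must drift cost when values and prices are sampled separately?*

More formally, consecutive value cdfs differ by at most $\zeta$ and consecutive price densities by at most $\theta$, both in supremum norm. Each log has $n$ time-stamped records from independent, uniformly random rounds. Regret is measured against the best allocation in hindsight. We call $V=T\max\{\zeta,\theta\}$ the total drift.

### 1.1 Main Contributions

In all the results, the drift bounds lie in $[0,1]$ and are known, $T$ is large, and the budget is $\rho T$ for a fixed $\rho\le4^{-k-1}$, where $k$ is the number of logs. Constants may depend on $k$ and $\rho$. The formal statements are Theorems 13 and 14.

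- **Two Logs.** The minimax regret is $\Theta(T\min\{V,\varepsilon\}+\sqrt T)$, where $\varepsilon=\max\{\varepsilon_1,\varepsilon_2\}$ and
$$\varepsilon_1=\frac1{\sqrt n},\qquad \varepsilon_2=\min\left\{1,\ \Big(\frac{T^2\zeta\theta}{n^4}\Big)^{1/5},\ \Big(\frac{T\min\{\zeta,\theta\}}{n^2}\Big)^{1/3},\ \frac{\sqrt T}{n}\right\}.\tag{1}$$
In particular, the regret is $O(T/\sqrt n+\sqrt T)$ as soon as *one* distribution has bounded total drift. When both move, separate logs can be polynomially worse than joint records. For $\zeta=\theta=T^{-1/3}$ and $n=\sqrt T$, the regret is $\Theta(T^{13/15})$, against $O(T^{3/4})$ with joint records.

- **Episode Averages.** Suppose the strategy receives only the exact averaged distributions of $E\ge2$ episodes of length $\tau\ge2$. This is what the algorithm of [12] would learn from infinitely many samples. The minimax regret is then $\Theta(T\min\{1,\zeta\tau\}\min\{1,\theta\tau\}+\sqrt T)$. An error floor is therefore unavoidable, but it is governed by the *product* of the drifts within an episode.

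- **Many Logs.** Suppose the price is the largest of $k-1$ independent competing bids, each with its own log, and all $k$ distributions have drift bound $\zeta$. With $V=\zeta T$, the minimax regret is $\Theta(T\min\{V,\varepsilon\}+\sqrt T)$, where $\varepsilon=\max_{1\le j\le k}\varepsilon_j$ and
$$\varepsilon_j=\min\left\{1,\ \Big(\frac{V^{j-1}}{n^j}\Big)^{j/(3j-1)},\ \Big(\frac{T^{j-1}}{n^j}\Big)^{1/2}\right\}.\tag{2}$$
Every $j$ matters. If $T\ge n^2$ and $V=n^a$, then $\varepsilon_{j+1}$ overtakes $\varepsilon_j$ at $a=1-\frac1{j(3j+1)}$, that is, at $a=\frac34,\frac{13}{14},\frac{29}{30},\dots$

- **Strongly Convex Duals.** Suppose each round's dual is smooth and strongly convex, and $V\ge\varepsilon$. In both log settings, the minimax regret then lies between $\Omega(T\varepsilon^2+1)$ and $O((T\varepsilon^2+1)\log T)$, with constants that also depend on the curvature bounds. We do not close this logarithmic gap.

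### 1.2 Related Work

**Pacing from Samples.** Balseiro and Gur [1] analyze adaptive pacing without historical data. Jiang, Li and Zhang [10] bound regret in terms of non-stationarity or forecast error. Balseiro et al. [2] obtain $\tilde O(\sqrt T)$ regret from one complete sample per round, and Xu et al. [20] obtain $O(\log^2T)$ under regularity assumptions. Faw, Singla and Wang [8] allow complete samples from a random subset of rounds, which in our normalization gives regret $\tilde O(T/\sqrt n)$. Feng, Jiang and Wang [9] use samples that omit the reward, but their reward distributions are stationary given the request type. We know of no earlier lower bound that captures the cost of separate, drifting logs.

**Functional Estimation.** Expected spend is a multilinear functional of the distributions. The exponent $4/5$ in (1) is the exponent $4s/(4s+1)$ for quadratic functionals at smoothness $s=1$ [4, 6, 15]. Pairing asynchronous observations that are close in time is also a known method [7]. Our lower bound follows the random-sign method of [6, 14]. Our estimator for many logs uses a Haar expansion, as in [11], and truncates it, as in [17]. Over a fixed smoothness ball, cubic functionals have the same rate as quadratic ones [11]. Here the Lipschitz constant $V$ grows with $n$, and each degree has a range in which it dominates. To our knowledge, the phases $j\ge3$ in (2) are new.

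## 2 Setting and Preliminaries

Fix $k\ge2$ and $\rho\in(0,1)$. Throughout, $c$, $C$ and implied constants are positive and depend only on $k$ and $\rho$, unless stated otherwise. The budget is $B=\rho T\ge1$.

Round $t\in[T]$ has variables $x_t^1,\dots,x_t^k$ with laws $F_t^1,\dots,F_t^k$, all independent across indices and rounds. The value is $v_t=x_t^1\in[0,1]$. The other variables are nonnegative competing bids with densities, and the price is $p_t=\max_{i\ge2}x_t^i$.

The bidder sees $v_t$ and bids. If her bid is at least $p_t$, she pays $p_t$ and gains $v_t-p_t$. A strategy may use its data, past values and prices, and randomness, and it must never spend more than $B$. Let $\pi$ be its utility and $\pi^H$ that of the best fractional allocation in hindsight. The regret is $\mathbf E[\pi^H-\pi]$.

**Definition 1 (Drift and Logs).** An instance has drift $(\zeta_1,\dots,\zeta_k)\in[0,1]^k$ if, in supremum norm, consecutive value cdfs differ by at most $\zeta_1$ and consecutive densities of bid $i$ differ by at most $\zeta_i$. Put $V=T\max_i\zeta_i$. Log $i$ consists of $n\ge1$ records $(t,x)$, with $t$ uniform on $[T]$ and $x\sim F_t^i$. All records are independent of each other and of the campaign.

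We study two cases:

- *Two logs:* $k=2$, the drift is $(\zeta,\theta)$, and $\varepsilon$ is given by (1). These are the slow-moving distributions of [12].
- *Many logs:* all $\zeta_i$ equal $\zeta$, and $\varepsilon$ is given by (2).

**Definition 2 (Spend Function).** For a multiplier $\beta\in[0,1]$, let
$$g_\beta(x_t)=p_t\mathbf 1\{p_t\le\beta v_t\},\qquad G_t(\beta)=\mathbf E\,g_\beta(x_t),\qquad G=\frac1T\sum_tG_t.$$
An instance is *$L$-regular* if all difference quotients of every $G_t$ on $[\rho/2,1]$ lie in $[1/L,L]$.

Regularity says that each round's dual is smooth and strongly convex on the corresponding range of $\mu=1/\beta-1$. The slow-moving regret theorem of [12] also has a condition comparing different rounds of an episode. We do not impose that condition, in either the upper or the lower bounds.

### 2.1 Outline of the Solution

**Why Separate Logs Lose Information.** Suppose the value is high with probability $(1+a_t)/2$ and the price is low with probability $(1+b_t)/2$. A bargain then occurs with probability $(1+a_t)(1+b_t)/4$. Let $a_t$ average to zero in each episode. The markets $b=a$ and $b=-a$ have the same episode averages, but their expected numbers of bargains differ by $\frac12\sum_ta_t^2$. If $a$ changes sign unpredictably, only value and price records that are close in time can tell the markets apart. Section 5 extends this example by hiding the parity of $j$ signs in $j$ logs.

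**From Spend to Regret.** Let $r_t=p_t/v_t\in(0,\infty]$. The finite ratios are almost surely distinct. Let $Y(\beta)=\sum_tp_t\mathbf 1\{r_t\le\beta\}$, and let $W(\beta)$ be the same sum over the rounds won. We have
$$(v_t-p_t)^+=\int_0^1p_t\mathbf 1\{r_t\le\beta\}\beta^{-2}\,d\beta,$$
and the hindsight optimum buys in increasing order of $r_t$. Hence
$$\pi^H-\pi\ \ge\ \int_0^1\big(\min\{B,Y(\beta)\}-W(\beta)\big)\,\beta^{-2}\,d\beta.\tag{3}$$
The integrand is nonnegative, and equality holds if no bid exceeds its value. Section 3 estimates $G=\mathbf EY/T$, and Section 4 uses the estimate to make this integral small.

### 2.2 Preliminaries

For a signed measure $\nu$ on values, let $\|\nu\|=\sup_x|\nu([x,\infty))|$. For a signed measure on bids, let $\|\nu\|=|\nu|([0,1])$. Then $\|F_t^i-F_s^i\|\le\zeta_i|t-s|$. Integrating over the value first gives
$$\Big|\int g_\beta\,d\nu^1\cdots d\nu^k\Big|\le\beta\prod_i\|\nu^i\|.\tag{4}$$
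We measure a random function $Z$ on $[0,1]$ by
$$\|Z\|_*=\sup_{0<b\le1}\frac1b\Big(\mathbf E\sup_{\beta\le b}Z(\beta)^2\Big)^{1/2}.$$

We use four standard facts.

- *Symmetrization* [19, Lemma 2.3.6]. For independent processes $Z_a$ and independent uniform signs $\xi_a$, we have $\mathbf E\sup|\sum_a(Z_a-\mathbf EZ_a)|^2\le4\,\mathbf E\sup|\sum_a\xi_aZ_a|^2$.
- *Bonami's inequality* [13, Chapter 9]. A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\mathbf Ef^4\le9^k(\mathbf Ef^2)^2$.
- *Maximal inequality* [5, Theorem 10.2]. If $S_0=0$ and $\mathbf E(S_j-S_i)^4\le(m_j-m_i)^2$ for a nondecreasing sequence $m_0,\dots,m_N$, then $\Pr[\max_j|S_j|\ge x]\le C(m_N-m_0)^2/x^4$.
- *Hellinger distance* [18, Section 2.4]. The quantity $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products, and total variation distance is at most $H$.

**Lemma 3.** *Let $\chi_a$ be distinct multilinear monomials of degree at most $k$ in independent uniform signs. Let $f_a:[0,b]\to\mathbb R$ be right-continuous, with $f_a(0)=0$, variation at most $c_a$, and $|f_a|\le uc_a$. Then*
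$$\mathbf E\sup_{\beta\le b}\Big|\sum_a\chi_af_a(\beta)\Big|^2\le Cu\sum_ac_a^2.$$

*Proof.* Let $m(\beta)=2u\sum_ac_a\operatorname{var}_{[0,\beta]}f_a$. For $\beta<\beta'$ we have $\sum_a(f_a(\beta')-f_a(\beta))^2\le m(\beta')-m(\beta)$. By Bonami's inequality, the corresponding increment of the sum has fourth moment at most $9^k(m(\beta')-m(\beta))^2$. The maximal inequality on finite grids, together with right-continuity, gives $\Pr[\sup\ge x]\le Cm(b)^2/x^4$. Integrating bounds the second moment by $Cm(b)$. ∎

Symmetrization and Lemma 3 with $u=1$ give
$$\|Y-TG\|_*\le C\sqrt T.\tag{5}$$
The same argument shows that $n$ *joint* records from uniformly random rounds estimate $G$ within $Cn^{-1/2}$, whatever the drift.

## 3 Approximating the Spend Function

The main theorem of this section is the following.

**Theorem 4.** *With two logs or many logs, and for all $n,T\ge1$, there is a right-continuous estimator $\widehat G$ with $\|\widehat G-G\|_*\le C\varepsilon$.*

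Halve $[T]$ repeatedly, as evenly as possible, until singletons are reached at depth $\bar h=\lceil\log_2T\rceil$. A cell of depth $h$ has at least $T2^{-h-1}$ rounds and diameter less than $T2^{-h}$. Let $P_h$ average a sequence over the cells of depth $h$, and let $\Delta_h=P_h-P_{h-1}$.

For sequences of signed measures, define
$$\Lambda(\nu^1,\dots,\nu^k)(\beta)=\frac1T\sum_t\int g_\beta\,d\nu_t^1\cdots d\nu_t^k,$$
so that $G=\Lambda(F^1,\dots,F^k)$. Let $\widehat F_t^i$ place mass $T/n$ at each record of log $i$ with time stamp $t$. Its expectation is $F_t^i$.

**Lemma 5.** *Let $A_i\in\{P_{h_i},\Delta_{h_i}\}$ satisfy $\|(A_iF^i)_t\|\le2u_i$ for all $t$, where $u_i\le1$. Then*
$$\big\|\Lambda(A_1\widehat F^1,\dots,A_k\widehat F^k)-\Lambda(A_1F^1,\dots,A_kF^k)\big\|_*\le C\sum_{\emptyset\ne S\subseteq[k]}\sigma_S\prod_{i\notin S}\sqrt{u_i},$$
*where $\sigma_S^2=n^{-|S|}\,2^{\sum_{i\in S}h_i-\max_{i\in S}h_i}$.*

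*Proof.* By multilinearity, the difference is $\sum_{S\neq\emptyset}Z_S$, where $Z_S$ has $A_i(\widehat F^i-F^i)$ in the slots $i\in S$ and $A_iF^i$ in the others.

Let $K_i(t,s)$ be $T$ times the $(t,s)$ entry of $A_i$. Then $|K_i|\le2^{h_i+1}$ and $\frac1T\sum_s|K_i(t,s)|\le2$. Moreover, $K_i(t,s)=0$ unless $|t-s|\le2T2^{-h_i}$.

For a tuple of records $y=((s_i,x^i))_{i\in S}$, put
$$f_y(\beta)=\frac1T\sum_t\prod_{i\in S}K_i(t,s_i)\int g_\beta(x)\prod_{i\notin S}(A_iF^i)_t(dx^i),\qquad \kappa_y=\frac1T\sum_t\prod_{i\in S}|K_i(t,s_i)|.$$
On $[0,b]$, inequality (4) gives $|f_y|\le Cb\kappa_y\prod_{i\notin S}u_i$. The variation of $f_y$ there is at most $Cb\kappa_y$, because $g_\beta$ is monotone in $\beta$, lies in $[0,b]$, and is integrated against measures of total variation at most 2.

The process $Z_S$ is the average of $f_y$ over all $n^{|S|}$ tuples, centered in each log. Symmetrize one log at a time, conditioning on the others. At the cost of a constant factor, this replaces the centering by the product of the signs attached to the records in $y$. These products are distinct monomials. Applying Lemma 3 conditionally on the logs yields
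$$\|Z_S\|_*^2\le Cn^{-|S|}\,\mathbf E[\kappa_y^2]\prod_{i\notin S}u_i.$$

Finally,
$$\mathbf E\kappa_y^2=T^{-2}\sum_{t,t'}\prod_{i\in S}\mathbf E_s|K_i(t,s)K_i(t',s)|.$$
Factor $i$ is at most $2^{h_i+2}$ and vanishes unless $|t-t'|\le4T2^{-h_i}$. Only a fraction $C2^{-\max_Sh_i}$ of the pairs $(t,t')$ therefore contributes, which proves the lemma. ∎

### 3.1 Two Logs

Let $P$ average over a partition into intervals of diameter at most $w$. The cross terms cancel within each interval, so
$$G-\Lambda(PF^1,PF^2)=\Lambda(F^1-PF^1,\,F^2-PF^2).$$
By (4),
$$\|G-\Lambda(PF^1,PF^2)\|_*\le2\min\{1,\zeta w\}\min\{1,\theta w\}.\tag{6}$$

*Proof of Theorem 4 for two logs.* Take $\widehat G=\Lambda(P_h\widehat F^1,P_h\widehat F^2)$ with $h=\min\{\bar h,\lceil2\log_2(n\varepsilon)\rceil\}$. By Lemma 5, the random error is at most $C(n^{-1/2}+2^{h/2}/n)\le C\varepsilon$.

If $h=\bar h$, there is no bias. Otherwise $(n\varepsilon)^2<T$, so one of the first three terms in the minimum in (1) is at most $\varepsilon$. Apply (6) with $w=T/(n\varepsilon)^2$. The bias is at most $2\min\{1,\ \zeta\theta w^2,\ \min\{\zeta,\theta\}w\}\le2\varepsilon$. ∎

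### 3.2 Many Logs

For many logs we use several resolutions at once. We may assume $V\ge1$, since $\varepsilon=n^{-1/2}$ for every $V\le1$. Put $h_0=\lceil\log_2V\rceil$, $D_0=P_{h_0}$, and $D_\ell=\Delta_{h_0+\ell}$ for $1\le\ell\le\bar h-h_0$. These operators sum to the identity, and the drift bound gives $\|(D_\ell F^i)_t\|\le2\cdot2^{-\ell}$. Thus
$$G=\sum_{\boldsymbol\ell}\Lambda(D_{\ell_1}F^1,\dots,D_{\ell_k}F^k).$$

A term vanishes if only one coordinate of $\boldsymbol\ell$ is maximal. Indeed, that factor sums to zero on cells on which all the other factors are constant. Call the remaining vectors *tied*. Write $\ell_S=\sum_{i\in S}\ell_i$, and let $\sigma_S(\boldsymbol\ell)$ be as in Lemma 5 with $h_i=h_0+\ell_i$.

> **Algorithm 1: MultiscaleSpend.**
> 1. Keep a tied vector $\boldsymbol\ell$ if $\sigma_S(\boldsymbol\ell)\le2^{-\ell_S}$ for every $S$ with $|S|\ge2$.
> 2. Return $\widehat G=\sum_{\boldsymbol\ell\text{ kept}}\Lambda(D_{\ell_1}\widehat F^1,\dots,D_{\ell_k}\widehat F^k)$.

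**Lemma 6.** *If $|S|=j\ge2$, then $\sum_{(\ell_i)_{i\in S}}\min\{2^{-\ell_S},\sigma_S(\boldsymbol\ell)\}\le C\varepsilon_j$.*

*Proof.* Describe $(\ell_i)_{i\in S}$ by its maximum $m$ and its gaps $m-\ell_i$. Let $z$ be the sum of the gaps. At most $(z+1)^j$ gap vectors have sum $z$, and
$$2^{-\ell_S}=2^{z-jm},\qquad \sigma_S=n^{-j/2}\,2^{((j-1)(h_0+m)-z)/2}.$$
The sum of $2^{-\ell_S}$ is at most $2^j$. Since $h_0+m\le\bar h$, the sum of $\sigma_S$ is at most $C(T^{j-1}/n^j)^{1/2}$.

For the remaining bound, fix the gaps. The first quantity decreases geometrically in $m$ and the second increases geometrically. The sum over $m$ of their minimum is therefore at most a constant times their value at the crossing point. This value is their geometric mean with weights $\frac{j-1}{3j-1}$ and $\frac{2j}{3j-1}$, which is at most
$$C\,(V^{j-1}/n^j)^{j/(3j-1)}\,2^{-z/(3j-1)}.$$
This is summable over the gap vectors. ∎

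*Proof of Theorem 4 for many logs.* Let
$$b_S(\boldsymbol\ell)=2^{-\ell_{S^c}/2}\min\{2^{-\ell_S},\sigma_S(\boldsymbol\ell)\}.$$
By Lemma 6, $\sum_{\boldsymbol\ell}b_S(\boldsymbol\ell)\le C\varepsilon_{|S|}$ whenever $|S|\ge2$.

By (4), a discarded tied term has norm at most $C2^{-\ell_{[k]}}$. This is at most $Cb_S(\boldsymbol\ell)$ for any set $S$ that caused it to be discarded.

By Lemma 5, a kept term has error at most $C\sum_S2^{-\ell_{S^c}/2}\sigma_S$. The summands with $|S|\ge2$ equal $b_S(\boldsymbol\ell)$. If $|S|=1$, then $\sigma_S=n^{-1/2}$, and $\ell_{S^c}\ge\ell_{[k]}/2$ because $\boldsymbol\ell$ is tied. These summands total at most $Cn^{-1/2}$ over all $\boldsymbol\ell$. The triangle inequality completes the proof. ∎

## 4 Pacing using an Approximate Spend Function

A fixed multiplier can exhaust the budget just before a run of cheap, valuable impressions, as [12] points out. We guard against this with nested booking limits, a device from revenue management [16].

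> **Algorithm 2: NestedPacing.** Input: an estimate $\widehat G$ and an accuracy $\lambda$.
> 1. Replace $\widehat G$ by its positive part. Set $M=50(T\lambda+\sqrt T)$ and $J=\lceil\log_2T\rceil$.
> 2. Let $\beta_0$ be the least $\beta\in[\rho,1]$ with $\widehat G(\beta)\ge\rho$, or $1$ if there is none.
> 3. For $0\le j\le J$, set $\beta_j=2^{-j}\beta_0$, $m_j=2^{-j/2}M$ and $R_j=T\widehat G(\beta_j)+m_j$.
> 4. Maintain the amount $Z_j$ paid in rounds with $r_t>\beta_j$. Level $j\ge1$ is *closed* once $Z_j>B-R_j-1$.
> 5. In round $t$, bid $\beta_jv_t$, where $j$ is the largest closed level, or $0$ if none is closed.

**Lemma 7.** *If $\widehat G$ is right-continuous and $\|\widehat G-G\|_*\le\lambda$, then NestedPacing is budget feasible and has regret $O(T\lambda+\sqrt T)$.*

*Proof.* We have $Z_0=0$. For $j\ge1$, the amount $Z_j$ grows only while level $j$ is open, and by at most 1 per round. So $Z_j\le(B-R_j)^+$ for all $j$. Since $m_J\ge35$, total spend is at most $Z_J+T\beta_J\le(B-1)+1$.

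Assume $M\le B/2$, as otherwise the regret is at most $T=O(M)$. Let $\delta_j=\sup_{\beta\le2^{-j}}|T\widehat G(\beta)-Y(\beta)|$. By (5), $\mathbf E\delta_j^2\le C4^{-j}M^2$. Since $Y(\rho)\le B$ and the jumps of $Y$ are at most 1, the choice of $\beta_0$ gives $Y(\beta_0)\le B+\delta_0+1$. If $\beta_0<1$, it also gives $Y(\beta_0)\ge B-\delta_0$.

Let $N_j=Y(\beta_j)-W(\beta_j)$. Let $\ell$ be the largest closed level at the end, or 0 if there is none. Then $N_j=0$ for $j\ge\ell$. For $j<\ell$, we have $R_\ell\le Y(\beta_\ell)+\delta_j+m_{j+1}$, so
$$W(\beta_j)=Y(\beta_\ell)+Z_\ell-Z_j\ \ge\ \min\{B,R_j\}-\delta_j-m_{j+1}-1.$$
Therefore
$$N_j\le\max\{Y(\beta_j)-B,\ \delta_j-m_j\}+\delta_j+m_{j+1}+1\qquad(j<\ell).$$
In particular, $\mathbf EN_j\le CM$ for every $j$.

If $2^{-j}\le\rho/2$, then $Y(\beta_j)-B\le-B/2\le-m_j$. Since $m_j-m_{j+1}-1\ge m_j/4$, for these $j$ we get
$$N_j\le(2\delta_j-m_j/4)^+\le4\delta_j^2/m_j,\qquad\text{so}\qquad\mathbf EN_j\le C2^{-3j/2}M.$$

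Now use (3), which holds with equality. The function $Y-W$ is nondecreasing, so $(\beta_{j+1},\beta_j]$ contributes at most $2^jN_j/\rho$ and $(0,\beta_J]$ contributes nothing. The interval $(\beta_0,1]$ contributes at most $(\delta_0+N_0)/\rho$. The expectations sum to $O(M)$. ∎

Two further guarantees follow from familiar algorithms: dual descent, and re-solving each time the remaining horizon halves. Appendix A proves them in our model.

**Lemma 8.** *There is a strategy that uses no data and has regret $O(TV+\sqrt T)$.*

**Lemma 9.** *With two logs or many logs, there is a strategy with regret $O((T\varepsilon^2+1)\log T)$ on $L$-regular instances. The constant may depend on $L$.*

## 5 Lower Bounds for Slow-moving Distributions

In this section $\rho\le4^{-k-1}$, and $T$ exceeds a constant depending on $k$ and $\rho$.

**The Base Market.** Fix smooth densities $f_{\rm lo},f_{\rm hi}\le16$ supported on $[1/8,1/4]$ and $[1,2]$ respectively. For $\eta\in(0,1/2]$, give each competing bid the density
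$$\tfrac{1-\eta}2\big(f_{\rm lo}(x)+f_{\rm hi}(x)\big)+\eta\,xe^{-x},\qquad x\ge0.$$
The value is 1 with probability $q$ and 0 otherwise. Denote these laws by $F_0^i$. Their spend function is $G_0(\beta)=q\,\mathbf E[p\mathbf 1\{p\le\beta\}]$.

At $\beta=1/2$ the expectation lies in $[4^{-k}/2,\,1/2]$. We can therefore choose $q\in[2\rho,1/2]$ so that
$$G_0(1/2)=\rho,\qquad c\eta\le G_0'\le k\eta\ \text{ on }[1/4,1].\tag{7}$$
We perturb along $\nu^1=q(\delta_{\{1\}}-\delta_{\{0\}})$, a difference of point masses, and along $\nu^i=\frac14(f_{\rm lo}-f_{\rm hi})\,dx$ for $i\ge2$. In each case $|d\nu^i/dF_0^i|\le1$.

**The Hidden Parity.** Choose a set $S\subseteq[k]$ of size $j\ge1$, an integer $w\ge1$, and amplitudes $0\le a_i\le\frac18\min\{1,\zeta_iw\}$ for $i\in S$. Put $\alpha=\prod_{i\in S}a_i$. For $\omega=\pm1$, let $\Sigma_\omega$ be the set of vectors in $\{\pm1\}^S$ with product $\omega$.

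A *block* consists of $2^{j-1}$ consecutive windows of $w$ rounds, labeled by the vectors $y\in\Sigma_{+1}$. Fix disjoint blocks that lie in the rounds $t>T/2$ and cover at least $T/5$ rounds.

Under prior $\omega$, each block independently draws a uniform $s\in\Sigma_\omega$. At position $u\in[w]$ of window $y$, set
$$F_t^i=F_0^i+s_iy_ia_i\,\phi(u)\,\nu^i\quad(i\in S),\qquad\phi(u)=\frac{\min\{u,\,w+1-u\}}w.$$
All other laws are those of the base market.

The coefficient of $\nu^i$ changes by at most $2a_i/w$ per round, so the drift bounds hold. The bid densities are uniformly bounded and Lipschitz. Each law lies between $7/8$ and $9/8$ times its base law. For $\eta=1/2$, the instances are therefore $L_0$-regular for some $L_0=L_0(k,\rho)$.

**Lemma 10.** *There is a constant $c_1\le1$ such that every instance of prior $\omega$ satisfies $\omega\,(G-G_0)\ge c_1\alpha$ on $[1/4,1]$.*

*Proof.* Expand $G_t$ multilinearly. The term with $\nu^i$ in the slots $i\in S'$ carries the factor $\prod_{i\in S'}y_i$. For $\emptyset\ne S'\ne S$, this factor sums to zero over $y\in\Sigma_{+1}$. The term $S'=\emptyset$ is $G_0$.

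The term $S'=S$ is $\omega\alpha\phi(u)^j$ times an integral of $g_\beta$. The negative parts of the $\nu^i$ do not contribute to that integral, because $g_\beta$ vanishes when the value is 0 or a bid exceeds 1. The integral is thus at least $q4^{1-k}/8$. Finally, $\phi$ has mean at least $1/4$, so $\phi^j$ has mean at least $4^{-j}$, and the blocks cover at least a fifth of the rounds. ∎

**Lemma 11.** *The laws of the logs under the two priors have total variation distance at most $C\alpha\sqrt{n^j(w/T)^{j-1}}$.*

*Proof.* Give each log an independent Poisson$(n)$ number of records. With probability at least $c$, independently of the instance, every log has at least $n$ records. It therefore suffices to prove the bound in this model. The blocks now produce independent data, and only the records in blocks of the logs $i\in S$ depend on $\omega$.

Fix a block. With respect to a dominating measure, let $f_i+s_ih_i$ be the density of the records of log $i$ in that block, given the sign $s_i$. The number and times of these records do not depend on $s_i$. Given its time, a record has law $(1\pm z)F_0^i$ for a function $|z|\le a_i$. The squared Hellinger distance between these two laws is $\int(2-2\sqrt{1-z^2})\,dF_0^i\le2a_i^2$. The expected number of records is $2^{j-1}nw/T$. Hence
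$$\int\frac{h_i^2}{f_i}\le H^2(f_i+h_i,\ f_i-h_i)\le2^j\,\frac{nw}T\,a_i^2,$$
where the first step uses $(\sqrt{f_i+h_i}+\sqrt{f_i-h_i})^2\le4f_i$.

Averaging $\prod_i(f_i+s_ih_i)$ over $s\in\Sigma_\omega$ leaves $\prod_if_i+\omega\prod_ih_i$. The squared Hellinger distance between the two parities is thus at most
$$2\prod_{i\in S}\int\frac{h_i^2}{f_i}\le C\alpha^2(nw/T)^j.$$
Summing over at most $T/w$ blocks proves the lemma. ∎

**Lemma 12.** *Let $\gamma=c_1\alpha+T^{-1/2}$ and $\eta\in[2\gamma,1/2]$. Suppose the laws of the strategy's data under the two priors have total variation distance at most $1/2$. Then the strategy has regret at least $cT\gamma^2/\eta$ on some instance.*

*Proof.* Let $\delta=\gamma/(2k\eta)\le1/8$, $\beta_{\rm lo}=\frac12-2\delta$ and $\beta_{\rm hi}=\frac12+2\delta$. By (7) and Lemma 10, each instance satisfies
$$\mathbf EY(\beta_{\rm lo})\ge B-\sqrt T\ \text{ if }\omega=+1,\qquad \mathbf EY(\beta_{\rm hi})\le B+\sqrt T\ \text{ if }\omega=-1.$$

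Let $X$ be the total price of the rounds $t\le T/2$ with $r_t\in(\frac12-\delta,\frac12+\delta]$. Let $X'$ be the part of $X$ that the strategy buys. By (7), $\mathbf EX\ge cT\gamma\ge c\sqrt T$. Also $\operatorname{Var}X\le\mathbf EX$. Inequality (3) penalizes both buying and skipping these rounds:

- If $Y(\beta_{\rm lo})\ge B$, the integrand is at least $X'$ on $[\beta_{\rm lo},\frac12-\delta]$. So $\pi^H-\pi\ge\delta X'$.
- If $Y(\beta_{\rm hi})\le B$, the integrand is at least $X-X'$ on $[\frac12+\delta,\beta_{\rm hi}]$. So $\pi^H-\pi\ge\delta(X-X')$.

Let $\mathcal A$ be the event that $X\ge\mathbf EX/2$ and that the first-half contributions to $Y(\beta_{\rm lo})$ and $Y(\beta_{\rm hi})$ are within $2\sqrt T$ of their means. Chebyshev's inequality gives $\Pr[\mathcal A]\ge1/2$ for large $T$.

Given the instance, the second-half contributions are independent of the data and of the first half. Each is a sum of independent $[0,1]$ variables with variances at least $c$. By the Berry–Esseen theorem, each deviates from its mean by at least $3\sqrt T$, in either prescribed direction, with probability at least $c$. On $\mathcal A$, the first case above therefore has conditional probability at least $c$ when $\omega=+1$, and the second does when $\omega=-1$. The two Bayesian regrets sum to at least
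$$c\delta\,\big(\mathbf E_{+1}[X'\mathbf 1_{\mathcal A}]+\mathbf E_{-1}[(X-X')\mathbf 1_{\mathcal A}]\big).$$

The first-half auctions and the strategy's coins have the same law under both priors and are independent of the data. The two laws of the data share mass at least $1/2$. The bracket is therefore at least $\frac12\mathbf E[X\mathbf 1_{\mathcal A}]\ge cT\gamma$. ∎

**Putting Everything Together.** It remains to choose the parameters of the construction.

**Theorem 13 (Main Theorem).** *Fix $k\ge2$ and $0<\rho\le4^{-k-1}$, and let $T\ge T_0(k,\rho)$. Consider two logs or many logs as in Section 2, with any $n\ge1$ and any known drift bounds in $[0,1]$.*

1. *The minimax regret is $\Theta(T\min\{V,\varepsilon\}+\sqrt T)$.*
2. *Fix $L\ge L_0(k,\rho)$ and suppose $V\ge\varepsilon$. The minimax regret over $L$-regular instances is $\Omega(T\varepsilon^2+1)$ and $O((T\varepsilon^2+1)\log T)$, where the last constant may depend on $L$.*

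*Proof.* The upper bounds follow from Theorem 4 and Lemmas 7, 8 and 9.

For the lower bounds, take a real $w_0\in[1,T]$ and set $w=\max\{1,\lfloor2^{-k-2}w_0\rfloor\}$. A block then has length at most $T/8$, so the blocks can be placed as required. By Lemma 11, we can choose amplitudes, independently of $\eta$, for which the total variation distance is at most $1/2$ and
$$\alpha\ge c\min\Big\{\prod_{i\in S}\min\{1,\zeta_iw_0\},\ \sqrt{(T/w_0)^{j-1}/n^j}\Big\}.\tag{8}$$
We claim that some choice of $S$ and $w_0$ gives $\alpha\ge c\min\{V,\varepsilon\}$.

If $\varepsilon=\varepsilon_1$, take $w_0=T$ and let $S$ consist of one index with the largest drift.

Otherwise $\varepsilon=\varepsilon_j$ for some $j\ge2$. Take $S=[j]$ and define $w_0$ by $(T/w_0)^{j-1}=\varepsilon^2n^j$. Since $1\le\varepsilon^2n^j\le T^{j-1}$, we have $w_0\in[1,T]$. The second term in (8) equals $\varepsilon$. The first is at least $\varepsilon$ in both cases:

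- For two logs, (1) gives $\min\{\zeta,\theta\}w_0\ge\varepsilon$ and $\zeta\theta w_0^2\ge\varepsilon$.
- For many logs, (2) gives $(\zeta w_0)^{j-1}=V^{j-1}/(\varepsilon^2n^j)\ge\varepsilon^{(j-1)/j}$, so $(\zeta w_0)^j\ge\varepsilon$.

This proves the claim. For large $T$ we have $\gamma\le1/4$. Lemma 12 with $\eta=2\gamma$ now gives part 1, and with $\eta=1/2$ it gives part 2. ∎

**Theorem 14 (Episode Averages).** *Let $k=2$, fix $0<\rho\le1/64$, and let $T=E\tau\ge T_0(\rho)$ with integers $E,\tau\ge2$. Suppose the strategy knows $\zeta$ and $\theta$, and its data are the exact averages of $F_t^1$ and of $F_t^2$ over each episode. The minimax regret is*
$$\Theta\big(T\min\{1,\zeta\tau\}\min\{1,\theta\tau\}+\sqrt T\big).$$

*Proof.* The upper bound follows from (6) and Lemma 7.

For the lower bound, take $S=\{1,2\}$, $w=\lfloor\tau/2\rfloor$ and the largest permitted amplitudes. Place one block in each of the last $\lfloor E/2\rfloor$ episodes. These blocks cover at least $2T/9$ rounds. The two windows of a block have opposite labels, so all episode averages equal the base laws under both priors. Apply Lemma 12 with $\eta=2\gamma$. ∎

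## Appendix A: The Remaining Pacing Guarantees

Both proofs use weak duality: for every $\mu\ge0$,
$$\pi^H\le\sum_t(v_t-(1+\mu)p_t)^++\mu B.$$
Both strategies stop bidding once less than one unit of budget remains.

### A.1 Proof of Lemma 8

We use the algorithm of [1] and the analysis of [3, 10]. Start with $\mu_1=0$. In round $t$, bid $v_t/(1+\mu_t)$ and observe the payment $z_t$. Let $\mu_{t+1}$ be the projection of $\mu_t+(z_t-\rho)/\sqrt T$ onto $[0,1/\rho]$.

Put $\psi_t(\mu)=\mathbf E(v_t-(1+\mu)p_t)^++\mu\rho$. The integrand lies in $[0,1]$, is monotone in the value, and vanishes if a bid exceeds 1. Replacing one law at a time therefore gives $|\psi_t-\psi_s|\le kV$. By weak duality, $\psi_t(\mu)\ge\mathbf E\pi^H/T-kV$ for every $\mu\geq 0$.

If $T'$ is the last active round, it follows that
$$\mathbf E\pi\ge\mathbf E[T']\,\frac{\mathbf E\pi^H}T-kVT+\mathbf E\sum_{t\le T'}\mu_t(z_t-\rho).$$
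By the regret bound for gradient descent [21], the last sum is at least $\mu\sum_{t\le T'}(z_t-\rho)-C\sqrt T$ for every $\mu\in[0,1/\rho]$. Take $\mu=0$ if $T'=T$ and $\mu=1/\rho$ otherwise. The sum is then at least $T-T'-C\sqrt T$. Since $\mathbf E\pi^H\le T$, the lemma follows. ∎

### A.2 Proof of Lemma 9

Constants here may depend on $L$. For $0\le s\le J=\lceil\log_2T\rceil$, put
$$N_s=\lceil T2^{-s}\rceil,\qquad\Gamma_s=\sum_{t>T-N_s}G_t,\qquad\gamma_s=2^{s/2}(\varepsilon+T^{-1/2}).$$
Stage $s<J$ starts with $N_s$ rounds left and ends with $N_{s+1}$ left. The final round is skipped.

**Estimates.** Let $x=N_s/T$. By Chebyshev's inequality, every log has at least $nx/2$ records in the last $N_s$ rounds, except with probability at most $4k/(nx)$. If so, apply Theorem 4 to those rounds, using the first $\lceil nx/2\rceil$ such records of each log. Otherwise use the estimate 0. Replacing $(n,T)$ by $(nx/2,xT)$ multiplies $\varepsilon$ by at most $Cx^{-1/2}$. We obtain $\widehat\Gamma_s$ with $\|\sup|\widehat\Gamma_s-\Gamma_s|\|_2\le CN_s\gamma_s$.

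**Multipliers.** Let $\operatorname{root}(\Gamma,y)$ be the least $\beta\in[\rho/2,1]$ with $\Gamma(\beta)\ge y$, or 1 if there is none. If stage $s$ starts with budget $B_s$, use the multiplier $\beta_s=\operatorname{root}(\widehat\Gamma_s,B_s)$. We first analyze a virtual run that never stops, so $B_s$ may be negative.

Let $\beta_s^*=\operatorname{root}(\Gamma_s,B_s)$. The map $\operatorname{root}(\Gamma_s,\cdot)$ is $L/N_s$-Lipschitz, so $\|\beta_s-\beta_s^*\|_2\le C\gamma_s$. Let $\xi_s$ be the spend in stage $s$ minus $(\Gamma_s-\Gamma_{s+1})(\beta_s^*)$. Then $\|\xi_s\|_2\le CN_s\gamma_s$, and
$$B_{s+1}+\xi_s-\Gamma_{s+1}(\beta_s^*)=B_s-\Gamma_s(\beta_s^*).\tag{9}$$
Thus $\beta_s^*=\operatorname{root}(\Gamma_{s+1},B_{s+1}+\xi_s)$, which gives $\|\beta_{s+1}^*-\beta_s^*\|_2\le C\gamma_s$. Summing a geometric series shows that both $\beta_s^*$ and $\beta_s$ are within $C\gamma_s$ of $\beta_0^*$ in $L^2$. Also $\beta_0^*\ge\rho$, because $\Gamma_0(\beta)\le T\beta$.

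**Regret of the Virtual Run.** Apply weak duality with $\mu=1/\beta_0^*-1$. The loss is at most $1+\mu B_J$, plus $p_t|1/r_t-1/\beta_0^*|$ for each round whose ratio lies between $\beta_0^*$ and the multiplier used. By regularity, these last terms have total expectation at most $C\sum_sN_s\gamma_s^2$.

Let $U_s=(B_s-\Gamma_s(1))^+$. Then $\mu U_0=0$ and $B_J\le U_J+1$. By (9),
$$U_{s+1}\le U_s+|\xi_s|\,\mathbf 1\{\beta_{s+1}^*=1\}.$$
Moreover, $\mu\mathbf 1\{\beta_{s+1}^*=1\}\le|\beta_{s+1}^*-\beta_0^*|/\rho$. The Cauchy–Schwarz inequality gives $\mathbf E[\mu B_J]\le C+C\sum_sN_s\gamma_s^2$.

**Stopping.** If the real run stops in stage $s$, it loses at most $N_s$ more than the virtual run, and $B_{s+1}<1$. Since $\Gamma_{s+1}(3\rho/4)\ge N_{s+1}\rho/(4L)$, either $N_s\le C$ or $\beta_{s+1}^*\le3\rho/4$. The latter event has probability at most $C\gamma_s^2$ by Chebyshev's inequality.

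The total regret is therefore at most $C+C\sum_{s<J}N_s\gamma_s^2=O((T\varepsilon^2+1)\log T)$. ∎
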